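# Under Full Unitary Control, Every Compilable Quantum Channel Can Be Compiled in Length poly(1/ε)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the compiling of quantum channels on a $d$-level system, without ancillas, from arbitrary unitary gates and a given finite set of elementary channels. We prove that every such sequence, however long, is within $\epsilon$ of a sequence of length at most $C\epsilon^{-\gamma}$. The exponent depends only on $d$, and $C$ depends only on the elementary set. The channels need not be unital, invertible or generic. For a fixed elementary set with algebraic entries, the best achievable error for any target can therefore be computed to within $\epsilon$, together with a sequence attaining it to within $\epsilon$, in time polynomial in $1/\epsilon$. This answers a question of Gong, Jiang and Deng, in fixed dimension and up to an additive tolerance. We also give a single qutrit channel for which length $\Omega(1/\epsilon)$ is necessary, so no polylogarithmic bound holds in general.

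---

The Solovay–Kitaev theorem says that a universal set of unitary gates is automatically efficient [1]. The situation for channels is much less clear. Ancillas reduce the problem to unitary compiling [2]. Without them, some channels admit no nontrivial factorization [3], and even the unital qubit channels require a continuum of generators [4]. Gong, Jiang and Deng [5] showed that unitary gates and finitely many elementary channels can never approximate all channels. They asked for a general, efficiently computable criterion that tells whether a target can be compiled to a desired accuracy from a fixed elementary set.

The obstacle is the length of the sequence. Invertible noise steadily reduces the determinant, which limits how often it can be used to approximate an invertible target. Singular channels, such as measurements and resets, can be used indefinitely while the stored information drifts arbitrarily slowly. Reachable sets are known for particular noise models [6], but we know of no length bound for general elementary sets. The bound $O(\epsilon^{-1}\log\epsilon^{-1})$ in Ref. [5] concerns a special $\epsilon$-dependent set. We do not use that construction, some of whose maps, such as the Bloch contraction $\mathrm{diag}(1,1,1-\delta)$, are not completely positive. When unitary gates are not freely available, membership and reachability problems are undecidable [7–9], even approximately [10].

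Here we prove a polynomial length bound for every finite elementary set, provided all unitary gates are available. It gives the criterion sought in Ref. [5] and a compiler of nearly optimal accuracy. We also show that polynomial growth cannot be avoided.

*Notations.*—A channel is a completely positive (CP), trace-preserving map. We write $\|\cdot\|$ for the induced trace norm on Hermitian matrices. In fixed dimension it is equivalent to the diamond norm. Let $S$ be a set of elementary channels on $M_d$, and let $\mathrm{Ad}_U(\rho)=U\rho U^\dagger$. A *letter* is a channel $\mathrm{Ad}_U N\,\mathrm{Ad}_{U'}$ with $N\in S\cup\{\mathrm{id}\}$ and $U,U'$ unitary. A *word* of length $L$ is a composition of $L$ letters. The best achievable error for a target $\Phi$ is
$$\Delta_S(\Phi)=\inf_w\|w-\Phi\|,$$
where $w$ ranges over words of all lengths. We call $\Phi$ *compilable* if $\Delta_S(\Phi)=0$.

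*A general length theorem for channel compilation.*—Our main result is the following.

**Theorem 1.** (1) For every $d$ there is an exponent $\gamma$ with the following property. For every finite set $S$ of channels on $M_d$ there is a constant $C$ such that, for all $0<\epsilon\le1$, every word is within $\epsilon$ of a word of length at most $C\epsilon^{-\gamma}$. If the entries of $S$ are algebraic, then $C$ and $\gamma$ can be computed from $S$.

(2) The length bound also holds for every compact subanalytic set $S$, with $\gamma$ allowed to depend on $S$.

*Proof.* We outline the argument, and give it in full in Sec. A of the Supplementary Materials. We use downward induction on the number of linear degrees of freedom that survive the word. By induction, it remains to shorten long runs of *loops*. A loop takes information out of an error-correcting code and returns it to an equivalent code with a small error.

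To first order, the errors of successive loops add. We would like to retain only a few loops and make each of them stronger. The key step shows that this is possible. Up to a small relative error, the error of a loop is a positive combination of errors of much stronger loops, each obtained by changing one letter. Carathéodory's theorem then selects boundedly many of these for each run. A word of length $L$ is thereby shortened to length $\sqrt L$, with an error that is a negative power of $L$, and we iterate. ∎

The use of idempotents to cut long products follows the spirit of Simon's factorization forests [11] and their application to probabilistic automata [12]. The determinant as a measure of lost information, and the removal of the Hamiltonian part of a weak channel, come from Wolf and Cirac [3].

The unitaries in a short word can be replaced by gates from a finite inverse-closed universal set at a further polylogarithmic factor [1]. Part (2) covers $S=\{e^{t\mathcal L}:0\le t\le1\}$ for any Lindbladian $\mathcal L$. Thus anything achievable with fixed Markovian noise and instantaneous unitary pulses is achievable to accuracy $\epsilon$ with total time and pulse count polynomial in $1/\epsilon$.

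*A criterion and an algorithm for compiling.*—The length bound reduces compiling to a search in a space of fixed dimension.

**Corollary 1.** There is an algorithm that, given a finite set $S$ and a target $\Phi$ with algebraic entries, and a rational $\epsilon>0$, computes $\Delta_S(\Phi)$ to within $\epsilon$. It also outputs a word $w$ with $\|w-\Phi\|\le\Delta_S(\Phi)+\epsilon$. For fixed $S$, its running time is polynomial in $1/\epsilon$ and the input size.

In particular, it distinguishes compilable targets from those with $\Delta_S(\Phi)>\epsilon$. The proof is in Sec. B.

Unitary control is essential here. Regard the transition matrices of a probabilistic automaton as channels. Add a reset to the initial state, and a channel that sends accepting and rejecting states to two new states, which the transition matrices fix. Without free unitaries, the best error for the constant channel onto the new accepting state is $2(1-v)$, where $v$ is the supremum of the acceptance probabilities. No algorithm approximates $v$ [10].

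*Compiling with a leakage reset.*—Consider a qubit with one leakage level. Let $P=|0\rangle\langle0|+|1\rangle\langle1|$ and
$$N(\rho)=P\rho P+\langle2|\rho|2\rangle\,\tau,\qquad \tau=\mathrm{diag}(2/3,1/3,0).$$

**Theorem 2.** For $S=\{N\}$ there is a fixed compilable channel $\Phi$ such that every word within $\epsilon$ of $\Phi$ has length $\Omega(1/\epsilon)$ as $\epsilon\to0$.

The target is a limit of many weak resets. A reset of strength $p$ creates a deviation of order $p^2$ that no other step can cancel. Sec. C gives the proof.

*Discussion and conclusion.*—Under full unitary control, a finite set of channels approximates everything that it can approximate at all in length polynomial in $1/\epsilon$. Its compiling power is therefore computable to any tolerance when its entries are algebraic. Our exponent grows rapidly with $d$, and we make no claim of efficiency in the number of qubits. We do not know whether the optimal exponent must grow with $d$. Our algorithm also does not decide the exact equality $\Delta_S(\Phi)=0$.

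---

# Supplementary Materials

## A. Proof for Theorem 1

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that are independent of the word and of all small parameters. In Lemmas 1–3 they depend only on $d$. For matrices, $|\cdot|$ is the Hilbert–Schmidt norm and $\|\cdot\|$ is the operator norm. We use four known facts.

**(F1)** If a channel preserves the trace norm on the real span of a set of states, then some channel inverts it on that span. This follows from Theorems 2 and 4 of Ref. [13], using a reference state of maximal support in the span.

**(F2)** In a suitable basis, the fixed points of a channel form a space $0\oplus\bigoplus_i M_{m_i}\otimes\sigma_i$, with fixed full-rank states $\sigma_i$ [14].

**(F3)** A continuous semialgebraic function $f\ge0$ on a compact semialgebraic set satisfies $f\ge c\,\mathrm{dist}(\cdot,f^{-1}(0))^k$ for some $c,k>0$, if it has a zero. This is the Łojasiewicz inequality [15].

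**(F4)** Semialgebraic sets are closed under first-order definitions, as are globally subanalytic sets. A positive function $s(g)$ in either class exceeds $g^\nu$ for some $\nu$ and all small $g>0$ [15,16]. In a semialgebraic family, $\nu$ can be chosen uniformly, because the defining degrees bound the Puiseux exponents.

### I. Errors and surviving information

Let $A=\bigoplus_iM_{m_i}$ act on $\mathbb C^m$, where $m=\sum_im_i\le d$. Let $1_i$ be its block projections, and let $\mathbb E:M_m\to A$ delete the off-diagonal blocks. A *module* is a finite-dimensional Hilbert space with a unital $*$-representation of $A$.

For a linear map $y$ from $\mathbb C^m$ to a module, put
$$\bar y=\int UyU^\dagger\,dU,\qquad y^\perp=y-\bar y,$$
where the integral is over the unitaries of $A$. Thus $\bar y$ is the orthogonal projection of $y$ onto the intertwiners. Every CP map on $A$ has the form $\Psi_y$, where $\Psi_y^*(Z)=\mathbb E(y^\dagger Zy)$. Define
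$$D(y)=\Psi_{y^\perp},\qquad \eta(y)=|y^\perp|^2,\qquad h(y)=\mathbb E(\bar y^\dagger y^\perp).$$
These are the error map, its size, and its coherent part.

Expanding the integrals shows that all three depend linearly on $\Psi_y$, so we also write $D(\Psi)$, $\eta(\Psi)$ and $h(\Psi)$. They vanish at $\mathrm{id}$ and add over orthogonal submodules. We have $\eta=\mathrm{tr}\,D(1)\asymp\|D\|$, $|h|\le|y|\sqrt\eta$ and $\mathrm{tr}(1_ih)=0$. Also,
$$\begin{aligned}\|D(y)-D(y')\|&\lesssim|y-y'|\sqrt{\eta(y)}+|y-y'|^2,\\ |h(y)-h(y')|&\lesssim|y-y'|\,(|y|+|y'|).\end{aligned}\tag{A1}$$

The matrix $\bar y^\dagger\bar y$ is central in $A$, and $\Psi_y^*(Z)=\bar y^\dagger\bar yZ+Zh+h^\dagger Z+D^*(Z)$. For a channel this gives
$$\Psi=\mathrm{id}+\mathcal L_D+i[H,\cdot],\qquad \mathcal L_D(\rho)=D(\rho)-\tfrac12\{D^*(1),\rho\},$$
where $H=(h-h^\dagger)/2i$. Call $\Psi$ *balanced* if $H=0$. In that case $\|\Psi-\mathrm{id}\|\asymp\eta$ and $|h|\lesssim\eta$.

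For a channel $\Psi$ on $A$, choose an inner automorphism $\alpha$ minimizing $\eta(\alpha^{-1}\Psi)$, and put $\Psi^\circ=\alpha^{-1}\Psi$. Under $y\mapsto e^{itZ}y$ with $Z$ Hermitian, the derivative of $|\bar y|^2$ is $2\,\mathrm{Re}\,i\,\mathrm{tr}(Zh)$. Hence $\Psi^\circ$ is balanced, as in Lemma 1 of Ref. [3]. Moreover,
$$\Psi^\circ=\mathrm{id}+\mathcal L_{D(\Psi)}+O\big(|h(\Psi)|^2+\eta(\Psi)^2\big).\tag{A2}$$
Indeed, $\|\alpha-\mathrm{id}\|\lesssim|h|+\eta$. Up to the stated error, $\Psi=\alpha\Psi^\circ$ therefore differs from $\Psi^\circ$ by a commutator $i[H',\cdot]$. The linear function $D$ vanishes on such commutators, since $D(\mathrm{Ad}_{e^{itH'}})=O(t^2)$.

For a channel $\Phi$, define
$$b_r(\Phi)=\sup_Y\inf_{0\ne x\in Y}\frac{\|\Phi x\|_1}{\|x\|_1},\qquad v_r(\Phi)=\sup_Y\frac{\mathrm{vol}\,\Phi(\mathbb B_Y)}{\mathrm{vol}\,\mathbb B_{\Phi Y}}.$$
Here $Y$ ranges over $r$-dimensional spaces of Hermitian matrices, and $\mathbb B_Y$ is the trace-norm unit ball of $Y$. The volume ratio is zero if $\Phi$ is not injective on $Y$. Put $b_{d^2+1}=0$.

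The function $b_r$ is semialgebraic and $1$-Lipschitz. It cannot increase under composition with a channel on either side, and it vanishes exactly when the linear rank is below $r$. The function $v_r$ is submultiplicative.

**Lemma 1.**

(i) We have $b_r^r\le v_r\le1$ and $1-b_r\le2(1-v_r)^{1/r}$.

(ii) Suppose channels $B,B'$ have linear rank at most $r$ and $b_r(B'B)=1$. Then $B=eB$ and $B'=B'e$ for an idempotent channel $e$ of rank $r$.

(iii) Let $\Psi$ be a channel between algebras of dimension $r$, with $v_r(\Psi)$ close enough to $1$. Then $\Psi=\alpha\Psi'$, where $\alpha$ is a $*$-isomorphism, $\Psi'$ is balanced, and $\eta(\Psi')\lesssim1-v_r(\Psi)$. If $\Psi$ is close to the identity, we may take $\Psi'=\Psi^\circ$.

*Proof.* (i) The first two inequalities are immediate. Let $b$ be maximal with $b\,\mathbb B_{\Phi Y}\subset\Phi(\mathbb B_Y)$. Some linear functional is at most $b$ on $\Phi(\mathbb B_Y)$ and attains its maximum $1$ on $\mathbb B_{\Phi Y}$ at a point $x$. For $s<(1-b)/2$, the set $(1-s)x+s\mathbb B_{\Phi Y}$ lies in $\mathbb B_{\Phi Y}$ and misses $\Phi(\mathbb B_Y)$. So the volume ratio is at most $1-((1-b)/2)^r$.

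(ii) The channel $B'$ is isometric on the $r$-dimensional range of $B$. By (F1), a channel $\mathcal R$ inverts it there. Then $e=\mathcal RB'$ has rank $r$, fixes the range of $B$, and has the same kernel as $B'$.

(iii) Here $v_r$ is a constant multiple of $|\det|$. If $v_r=1$, then (i) and (F1) give an inverse channel, so $\Psi$ is a $*$-isomorphism. By compactness, any $\Psi$ with $v_r$ near $1$ is near such an isomorphism. It remains to consider a balanced channel near $\mathrm{id}$. The Kraus operators of $D$ from a block to itself are traceless, so $D$ has superoperator trace zero. Hence $\mathcal L_D$ has trace $-\sum_im_i\mathrm{tr}(1_iD^*(1))\le-\eta$. This gives $|\det|\le1-\eta+O(\eta^2)$. ∎

### II. Cutting a nearly lossless process

Let $\mathcal K_i$ be the space of maps $K:\mathbb C^m\to\mathbb C^d$ with $K=K1_i$. We always choose each Kraus operator of a CP map $X:A\to M_d$ in one of these spaces. The *mass* of $X$ is $\sum|K|^2$.

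A *code* is a module structure on the range of a projection $P$ in $\mathbb C^d$. An *encoder* is a CP map whose Kraus operators are intertwiners into a code. These can be chosen as $\sqrt{p_b}J_b$, where the $J_b$ have orthogonal ranges and each $J_b^\dagger J_b$ is some $1_i$.

A *decoder* is an isometry $V$ from $\mathbb C^d$ into a module. It is a Stinespring isometry of a channel $M_d\to A$. We write $VX=\sum_K\Psi_{VK}$. For a word $w$, we write $Vw$ for the decoder obtained using fixed Stinespring isometries of its letters.

The decoder is *exact* on a code if $VP$ intertwines the two representations. The ranges of $VP$ and $V(1-P)$ then lie in orthogonal submodules. It is *$g$-gapped* if, in addition,
$$\eta(VK)\ge g|K|^2\quad\text{whenever }K\in\mathcal K_i\text{ and }PK=0.$$

The next lemma rounds approximate Knill–Laflamme conditions [17] to exact ones. We need its error to be small relative to $\eta$, however small $\eta$ is.

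**Lemma 2.** Suppose $\eta(VK)\le2\kappa|K|^2$ on subspaces $F_i\subset\mathcal K_i$, with $\kappa$ small. Let $P$ project onto the span of the ranges of their elements. There is a code on $\mathrm{ran}\,P$ and a decoder $V'$ into the same module as $V$, exact on this code, with $\|V'-V\|\lesssim\sqrt\kappa$. Every $K=PK\in\mathcal K_i$ satisfies
$$\begin{aligned}&D(VK)=D(V'K)+D(V\bar K)+O(\sqrt\kappa\,\eta(VK)),\\ &|h(VK)-h(V'K)|+|h(V\bar K)|\lesssim|K|\sqrt{\kappa\,\eta(VK)},\\ &|K-\bar K|^2\lesssim\eta(VK),\end{aligned}$$
where $\bar K$ is taken with respect to this code.

*Proof.* Take orthonormal bases $K_a$ of the $F_i$. Each $VK_a$ is within $O(\sqrt\kappa)$ of an intertwiner. Thus $K_a^\dagger K_b$ is within $O(\sqrt\kappa)$ of a central element, and
$$K_a^\dagger K_b=\delta_{ab}1_i/m_i+O(\sqrt\kappa)\qquad(K_a\in F_i).$$
So every unit vector of $\mathrm{ran}\,P$ is $\sum_aK_au_a$ with bounded $u_a$. For a unitary $U\in A$ we have $UVK_a=VK_aU+O(\sqrt\kappa)$. It follows that $\Pi=VPV^\dagger$ satisfies $\|U\Pi U^\dagger-\Pi\|\lesssim\sqrt\kappa$.

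Let $R$ be the spectral projection of $T=\int U\Pi U^\dagger dU$ for eigenvalues above $1/2$. It commutes with $A$, and $\|R-\Pi\|\lesssim\sqrt\kappa$. Obtain $V'$ by multiplying $V$ by the unitary polar factor of $R\Pi+(1-R)(1-\Pi)$. Then $V'P$ maps onto $\mathrm{ran}\,R$, and we pull back its module structure to define the code.

Put $\Lambda=(1-R)VP$ and $G=P-\Lambda^\dagger\Lambda$. Then
$$VP=V'G^{1/2}+\Lambda,\qquad\|\Lambda\|\lesssim\sqrt\kappa,\qquad|(P-G^{1/2})K|\lesssim\sqrt\kappa\,|\Lambda K|.$$
The identity $(1-R)TR=0$ reads $\int U\Lambda G^{1/2}V'^\dagger U^\dagger dU=0$. Multiplying on the right by the intertwiner $V'\bar K$ shows that $\Lambda G^{1/2}\bar K$ has no intertwining component. Hence the intertwining component of $\Lambda\bar K$ has norm $O(\kappa|\Lambda\bar K|)$.

Set $z=K-\bar K$ and $a=|z|+|\Lambda\bar K|$. We obtain
$$R(VK)^\perp=V'z+O(\sqrt\kappa a),\qquad(1-R)(VK)^\perp=\Lambda\bar K+O(\sqrt\kappa a).$$
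Therefore $\eta(VK)\asymp a^2$ and $D(VK)=\Psi_{V'z}+\Psi_{\Lambda\bar K}+O(\sqrt\kappa a^2)$. Now $\Psi_{V'z}=D(V'K)$, and the same estimate for $\bar K$ identifies $\Psi_{\Lambda\bar K}$ with $D(V\bar K)$ up to this error. This proves the first and third claims.

Finally, $h(VK)=h(V'G^{1/2}K)+h(\Lambda K)$. By (A1), this differs from $h(V'K)$ by $O(\sqrt\kappa|K|a)$. Apply this also to $\bar K$, for which $h(V'\bar K)=0$. ∎

Let $j_0=(d^2+1)^2$. For small $\theta$, a *ladder* is a list $1\ge g_0>\dots>g_{j_0}>0$ with $g_{j+1}\le\theta^2g_j$.

**Lemma 3.** Fix a ladder. Let $V$ be a decoder, and let $X$ be a CP map of mass at most $2d$, with $\eta=\eta(VX)\le g_{j_0}^2$. For some $g=g_j$ and $\kappa=g_{j+1}$, there are a $(g/5)$-gapped decoder $V'$ and an encoder $E$ such that
$$\begin{aligned}&\|V'-V\|\lesssim\sqrt\kappa,\qquad\|E-X\|\lesssim\sqrt\eta,\\ &D(VX)=D(V'X)+D(VE)+O\big(\theta\,\eta(V'X)+\sqrt\kappa\,\eta\big),\\ &|h(V'X)-h(VX)|+|h(VE)|\lesssim\sqrt{\kappa\eta}.\end{aligned}$$
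The mass of $E$ is at most that of $X$.

*Proof.* The quadratic forms $Q(K)=\eta(VK)$ on the spaces $\mathcal K_i$ have at most $d^2$ eigenvalues in total. Choose a run of $d^2+1$ consecutive ladder intervals with no eigenvalue in its interior.

Start with linearly independent Kraus operators of $X$. Given a threshold $t$, mix those in each $\mathcal K_i$ unitarily so that their Gram matrix for the form $Q-t|\cdot|^2$ becomes diagonal. Remove the operators with a positive diagonal entry. Each removed operator has $Q(K)>t|K|^2$, and $Q\le t|\cdot|^2$ on the span of the others.

Apply this operation successively at the thresholds of the chosen run, in decreasing order. There are at most $d^2$ operators, so some threshold $\kappa=g_{j+1}$ after the first removes nothing. Stop there. We obtain $X=X_0+X_1$, where $Q\le\kappa|\cdot|^2$ on the Kraus spaces $F_i^0$ of $X_0$, and $X_1$ has mass at most $\eta(VX_1)/g$.

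Let $B_i$ be the spectral subspace of $Q$ for eigenvalues at most $\kappa$. Put
$$F_i=F_i^0\oplus\big(B_i\cap(F_i^0)^\perp\big).$$
Then $\dim F_i\ge\dim B_i$ and $Q\le2\kappa|\cdot|^2$ on $F_i$. Apply Lemma 2 to these spaces.

If $0\ne K\in\mathcal K_i$ and $PK=0$, then $K\perp F_i$. If we had $Q(K)<g|K|^2/4$, then $Q<g|\cdot|^2$ would hold on $F_i\oplus\mathbb CK$. This contradicts the min–max principle, since $Q$ has no eigenvalue in $(\kappa,g)$. As $\kappa\le\theta^2g$, it follows that $V'$ is $(g/5)$-gapped.

Define $E$ by replacing each Kraus operator $K$ of $X_0$ by $\bar K$. Lemma 2 and Cauchy–Schwarz give the required estimates for $X_0$. For $X_1$, (A1) gives
$$\|D(VX_1)-D(V'X_1)\|\lesssim\sqrt{\kappa/g}\,\eta(VX_1)\le\theta\,\eta(VX_1).$$
In particular, $\eta(VX_1)\lesssim\eta(V'X_1)\le\eta(V'X)$. Finally, $X_1$ has mass at most $\eta/g\le\sqrt\eta$. It therefore contributes $O(\sqrt\eta)$ to $E-X$ and $O(\sqrt{\kappa\eta})$ to the change in $h$. ∎

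We also need a relative form. Suppose $V$ is already exact on a code with projection $P_0$. The same proof applies to the restriction of $V$ to $\mathrm{ran}(1-P_0)$ and the compression of $X$ to that space, using the submodule orthogonal to $\mathrm{ran}\,VP_0$. Add the old code back. We obtain a $(g/5)$-gapped $V'$ with $V'P_0=VP_0$ and $\|V'-V\|\lesssim\sqrt\kappa$, such that
$$\begin{aligned}D(VX)&=D(V'X)+D(VX^{\rm out})+O(\theta\eta),\\ h(V'X)&=h(VX)+O(\theta\sqrt\eta).\end{aligned}\tag{A3}$$
Here $X^{\rm out}$ is CP, and its Kraus operators satisfy $P_0K=0$.

### III. Amplifying the error of one letter

**Lemma 4.** There is $\nu\ge1$ such that the following holds for all small $g$. Let $E$ be an encoder with $1/2\le E^*(1)\le2$, let $N$ be a letter, and let $V$ be $g$-gapped. Suppose $\eta=\eta(VNE)\le g$. Then there are at most $2^d$ letters $N_a$ and coefficients $c_a\ge0$ such that the maps $\Xi_a=VN_aE$ satisfy
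$$g^\nu\le\eta(\Xi_a)\le g,\qquad\Big\|D(VNE)-\sum_ac_aD(\Xi_a)\Big\|\le g\eta,$$
$$\sum_ac_a|h(\Xi_a)|^2\le|h(VNE)|^2+g\eta.$$
For finite $S$, the exponent $\nu$ depends only on $d$.

*Proof.* The statement involves $V$ only through its channel $\Gamma:M_d\to A$, and there are finitely many choices of $A$. Fix $g$. We first prove the statement with some $s>0$ in place of $g^\nu$.

Suppose no such $s$ exists, and take counterexamples $(E_n,N_n,\Gamma_n)$ for $s=1/n$. Their errors $\eta_n$ are positive, since otherwise the empty sum works. They tend to zero, since otherwise the letter $N_n$ itself works.

Absorb unitaries into the letters and pass to a subsequence. We may then assume the following.

- All $\Gamma_n$ are exact on the same code $P$, and $\Gamma_n\to\Gamma$.
- The Kraus operators of $E_n$ are $\sqrt{p_{n,b}}J_b$, with fixed $J_b$ and $p_{n,b}\to p_b$. Write $E$ for the limit.
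- Both $D(\Gamma_nN_nE_n)/\eta_n$ and $|h(\Gamma_nN_nE_n)|^2/\eta_n$ converge.

The difference $\Gamma_n-\Gamma$ factors through compression by $1-P$. By the gap, $N_nE_n$ has mass at most $\eta_n/g$ there. Thus
$$\Gamma N_nE_n=\Gamma_nN_nE_n+o(\eta_n).$$

We next reproduce the vanishing weights of $E_n$ by small rotations of $E$. In each block choose an index, called $1$, with $p_1>0$. Summing over the indices of that block, put
$$J_\pm=\sum_{b:\,p_b=0}\pm\sqrt{p_{n,b}/p_1}\,J_b,\qquad\tau_n=\sum_{b:\,p_b=0}p_{n,b}/p_1.$$
For each choice $a$ of all the signs, take a unitary $U_{n,a}$ that sends $J_1$ to $\sqrt{1-\tau_n}J_1+J_\pm$ in every block and fixes the other $J_b$ with $p_b>0$. The average of $\mathrm{Ad}_{U_{n,a}}E$ over the signs has the weights $(1+o(1))p_{n,b}$ on the $J_b$, and no cross terms. Hence the maps $\Xi_{n,a}=\Gamma N_n\mathrm{Ad}_{U_{n,a}}E$ satisfy
$$\operatorname{avg}_aD(\Xi_{n,a})=D(\Gamma_nN_nE_n)+o(\eta_n).\tag{A4}$$
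In particular, each has error $O(\eta_n)$.

We claim that also
$$h(\Xi_{n,a})=h(\Gamma_nN_nE_n)+o(\sqrt{\eta_n}).\tag{A5}$$
Let $W$ be a decoder for $\Gamma N_n$. Since $\sum_bp_{n,b}\eta(WJ_b)\lesssim\eta_n$, changing the weights from $p_{n,b}$ to $p_b$ changes $h$ by $o(\sqrt{\eta_n})$. Both $(WJ_1)^\perp$ and $(WJ_\pm)^\perp$ are $O(\sqrt{\eta_n})$, and $|J_\pm|\to0$. So the only remaining term to bound is $x=\overline{WJ_1}^{\,\dagger}(WJ_\pm)^\perp$. Expanding $(WJ_1)^\dagger WJ_\pm=0$ shows that $x$ is central up to $o(\sqrt{\eta_n})$. It is also traceless in its block. Thus $x=o(\sqrt{\eta_n})$, proving (A5).

Now fix one large index $n_0$, and discard the $a$ with $\eta(\Xi_{n_0,a})=0$. Use the fixed letters $N_{n_0}\mathrm{Ad}_{U_{n_0,a}}$ for the $n$th counterexample, with the averaging weights multiplied by $\eta_n/\eta_{n_0}$. Since $E_n\to E$ and $\Gamma_n\to\Gamma$, the resulting maps converge to $\Xi_{n_0,a}$. By (A4) and (A5), all the required inequalities hold for large $n$, with a fixed $s>0$. This is a contradiction.

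The supremum $s(g)$ of the valid values $s\le1$ is therefore positive. It has a first-order definition in terms of $S$, so (F4) gives $s(g)>g^\nu$ for small $g$. For finite $S$, treat each elementary channel separately, as the construction changes only unitaries. The resulting functions belong to one semialgebraic family, so $\nu$ depends only on $d$. ∎

### IV. Amplifying the error of a long word

**Proposition 1.** For every $k$ there is $0<\beta\le1/50$, depending only on $k,d,\nu$, such that the following holds for small $\lambda$ and $\theta=\lambda^\beta$.

Let $E$ be a trace-preserving encoder and $\Gamma$ a channel with $\Gamma E=\mathrm{id}$. Let $w$ be a word of length at most $\lambda^{-2k}$ with $w=E\Psi\Gamma+O(\lambda^3)$. Suppose $\Psi$ is balanced and $\lambda^2\le\eta(\Psi)\lesssim\lambda$. Then
$$\Psi-\mathrm{id}=\sum_ac_a(\Xi_a-\mathrm{id})+O(\theta\,\eta(\Psi)),\qquad c_a\ge0.$$
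Here $\Xi_a=(\Gamma w_aE)^\circ$, each $w_a$ differs from $w$ in at most one letter, and $\lambda^{1/2}\le\eta(\Xi_a)\lesssim\theta^2$.

*Proof.* Write $w=N_L\cdots N_1$ and $\eta=\eta(\Psi)$. Let $V$ be a decoder for $\Gamma$, and put $W_t=VN_L\cdots N_{t+1}$. Since $\Gamma E=\mathrm{id}$, the decoder $V$ is exact on the code spanned by $E$.

Set $n=\lceil\lambda^{-1/50}\rceil$ and $s_*=\lceil100k\rceil$, so that $L\le n^{s_*}$. For $s=0,\dots,s_*$, define the fine ladders
$$g_j^{(s)}=\lambda^{1/5}\theta^{-4((s+1)j_0-j)}.$$
Define also a coarse ladder by $\hat g_0=\theta^2$ and $\hat g_{j+1}=\hat g_j^{\nu+1}$. Choose $\beta$ so small that all fine thresholds are at most $\lambda^{1/10}$ and all coarse thresholds are at least $\lambda^{1/10}$. Every fine threshold $\kappa$ then satisfies $n\sqrt\kappa\lesssim\theta$.

*Step 1: separate the letters.* A *node* is a triple $(E',u,V')$ consisting of an encoder, a subword and a gapped decoder. Its values of $D,\eta,h$ are those of $V'uE'$.

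Apply the relative form of Lemma 3 to $V$, with $X=0$ and the ladder $s=0$. The resulting gapped decoder $V'$ agrees with $V$ on the code of $E$. So the initial node $(E,w,V')$ represents $\Psi+O(\lambda^3)$ and has $|h|\lesssim\eta$.

At stage $s\ge1$, split the word of each node $(E',u,V')$ as $u=u_l\cdots u_1$, with $l\le n$ nonempty pieces of length at most $n^{s_*-s}$. Put $E'_0=E'$ and $Y_j=V'u_l\cdots u_{j+1}$. For $j=1,\dots,l-1$, apply Lemma 3 with ladder $s$ to the map $u_jE'_{j-1}$ and the decoder $Y_j$. Call the results $E'_j$ and $V'_j$, and put $V'_l=V'$. The children of the node are $(E'_{j-1},u_j,V'_j)$.

Let $D',\eta',h'$ belong to the parent and $D'_j,\eta'_j,h'_j$ to its children. Let $\rho_j=\eta(Y_jE'_j)$, so that $\rho_0=\eta'$, and let $\kappa$ be the largest fine threshold. Lemma 3 gives
$$D(Y_{j-1}E'_{j-1})=D'_j+D(Y_jE'_j)+O(\theta\eta'_j+\sqrt\kappa\,\rho_{j-1}).$$
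Taking traces and using $n\sqrt\kappa\lesssim\theta$, we find $\rho_j\lesssim\eta'$ and $\sum_j\eta'_j\lesssim\eta'$. Summing the displayed identities gives $\sum_jD'_j=D'+O(\theta\eta')$. The lemma also gives $h'_1=h'+O(\sqrt{\kappa\eta'})$ and $h'_j=O(\sqrt{\kappa\eta'})$ for $j>1$. Hence $\sum_j|h'_j|^2\lesssim|h'|^2+\theta\eta'$.

The number of stages is independent of $\lambda$. All errors therefore remain $O(\lambda)$, which justifies each use of Lemma 3. We end with nodes $(E_t,N_t,V_t)$ satisfying
$$\sum_tD_t=D(\Psi)+O(\theta\eta),\qquad\sum_t\eta_t\lesssim\eta,\qquad\sum_t|h_t|^2\lesssim\theta\eta.\tag{A6}$$

Each stage moves the encoders by $O(n\sqrt\lambda)$. Each cut moves its decoder by $O(\theta^2\sqrt g)$, where $g$ is the threshold chosen at that cut, and the thresholds increase with the stage. Thus $V_t$ is $(g_t/5)$-gapped for some $g_t\ge\lambda^{1/5}$, and
$$\|E_t-N_{t-1}\cdots N_1E\|\lesssim\lambda^{2/5},\qquad\|V_t-W_t\|\lesssim\theta^2\sqrt{g_t}.\tag{A7}$$

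*Step 2: compare with actual words.* Call $\Xi=\tilde V\tilde X$ *admissible* if, for some position $t$ and letter $N'$,
$$\|\tilde X-N'N_{t-1}\cdots N_1E\|\lesssim\lambda^{2/5},\qquad\|\tilde V-W_t\|\lesssim\theta\sqrt{\eta(\Xi)},$$
and $\theta^2\lambda^{1/5}\lesssim\eta(\Xi)\lesssim\theta^2$. Let $w'$ be $w$ with $N_t$ replaced by $N'$. Since $\lambda^{2/5}\lesssim\theta\eta(\Xi)$, linearity and (A1) give
$$\begin{aligned}D(\Gamma w'E)&=D(\Xi)+O(\theta\eta(\Xi)),\\ h(\Gamma w'E)&=h(\Xi)+O(\theta\sqrt{\eta(\Xi)}).\end{aligned}\tag{A8}$$
We now express each $D_t$ through admissible maps.

*Step 3: use the coarse gap.* Apply (A3) to $V_t$ and $N_tE_t$ with the coarse ladder. We obtain
$$D_t=D(\hat VN_tE_t)+D(V_tX^{\rm out})+O(\theta\eta_t),$$
with $h(\hat VN_tE_t)=h_t+O(\theta\sqrt{\eta_t})$. The decoder $\hat V$ is $(\hat g/5)$-gapped for a coarse threshold $\hat g$, and
$$\|\hat V-W_t\|^2\lesssim\hat g^{\nu+1}\le\theta^2\hat g^\nu.$$
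Lemma 4 therefore expresses $D(\hat VN_tE_t)$, up to $O(\theta\eta_t)$, as $\sum_ac_aD(\Xi_a)$ with admissible $\Xi_a$. Moreover, $\sum_ac_a|h(\Xi_a)|^2\lesssim|h_t|^2+\theta\eta_t$.

*Step 4: inject the remaining errors.* Let $P$ be the code projection of $V_t$. Consider a nonzero Kraus operator $K\in\mathcal K_i$ of $X^{\rm out}$, rescaled so that $|K|^2=m_i$. Since $PK=0$, the number $q=\eta(V_tK)$ satisfies $g_t\lesssim q\lesssim1$. As in Lemma 2, $K^\dagger K=1_i+O(\sqrt q)$.

Project the Kraus operators of $N_tE_t$ onto the intertwiners into this code. By the gap, this gives an encoder $E^0$ within $O(\sqrt{\eta_t/g_t})=O(\lambda^{2/5})$ of $N_tE_t$. In block $i$, it has a Kraus operator $\sqrt pJ$ with $p\ge1/(2d)$. Put
$$U=\exp\big(\theta(KJ^\dagger-JK^\dagger)\big).$$
This unitary fixes the other Kraus operators of $E^0$. Expanding the exponential and using the estimate for $K^\dagger K$, we get
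$$UJ=J\cos\theta+K\sin\theta+O(\theta^2\sqrt q).$$
The map $V_tJ$ is an intertwiner, and $V_tK$ lies in an orthogonal submodule. So $\Xi=V_t\mathrm{Ad}_UE^0$ satisfies
$$D(\Xi)=p\sin^2\theta\,D(V_tK)+O(\theta^3q),\qquad|h(\Xi)|\lesssim\theta^2\sqrt q.$$
In particular $\eta(\Xi)\asymp\theta^2q$. By (A7), $\Xi$ is admissible with $N'=\mathrm{Ad}_UN_t$. A positive multiple of $D(\Xi)$ reproduces $D(V_tK)$ with relative error $O(\theta)$, and $|h(\Xi)|^2\lesssim\theta^2\eta(\Xi)$.

*Step 5: sum and balance.* Combining (A6), (A8) and Steps 3 and 4 gives channels $\Theta_a=\Gamma w_aE$ with
$$D(\Psi)=\sum_ac_aD(\Theta_a)+O(\theta\eta),\qquad\sum_ac_a|h(\Theta_a)|^2\lesssim\theta\eta,$$
and $\theta^2\lambda^{1/5}\lesssim\eta(\Theta_a)\lesssim\theta^2$. Taking traces gives $\sum_ac_a\eta(\Theta_a)\lesssim\eta$.

Discard the terms with $|h(\Theta_a)|^2>c_0\eta(\Theta_a)$, where $c_0$ is a small constant. This costs $O(\theta\eta)$. For the others, (A2) gives $\eta(\Theta_a^\circ)\ge\eta(\Theta_a)/2\ge\lambda^{1/2}$. Since $\Psi-\mathrm{id}=\mathcal L_{D(\Psi)}$, summing (A2) proves the proposition. ∎

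### V. Shortening a word

Let $\mathsf P(r)$ be the following statement: there are $C,\gamma$ such that, for all $0<\epsilon\le1$, every word with $b_r(w)\ge\epsilon$ is within $\epsilon$ of a word of length at most $C\epsilon^{-\gamma}$. The statement $\mathsf P(d^2+1)$ is vacuous. Since $b_1=1$ for every channel, $\mathsf P(1)$ is the desired length bound.

**Proposition 2.** Assume $\mathsf P(r+1)$. There are $k,\beta>0$ such that, for small $\lambda$, every word $w$ of length at most $\lambda^{-2k}$ with $b_r(w)\ge\lambda$ is within $\lambda^{\beta/2}$ of a word of length at most $\lambda^{-k}$.

*Proof.* Write $\ell=\log(1/\lambda)$.

*Step 1: find approximate idempotents.* Put $\delta=\lambda^{k_1}$, with $k_1$ to be chosen. Reading $w$ in time order, repeatedly cut off the shortest nonempty block with $b_{r+1}<\delta$. A remainder may be left. Group the blocks into disjoint consecutive pairs $B'B$. Since $v_r(w)\ge\lambda^r$, at most $r\ell/\delta$ pairs have $v_r(B'B)<1-\delta$.

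For every other pair, Lemma 1(i) gives
$$b_{r+1}(B)+b_{r+1}(B')+1-b_r(B'B)\le4\delta^{1/r}.$$
Apply (F3) to this function on pairs of channels. For $k_1$ large enough in terms of $d$, Lemma 1(ii) provides an idempotent channel $e$ of rank $r$ with
$$B=eB+O(\lambda^3),\qquad B'=B'e+O(\lambda^3).\tag{A9}$$
If the function has no zero, there are no such pairs for small $\lambda$.

Call the middle of each such pair a *joint*. The joints divide $w$ into *cells*, including an initial and a final cell. Each cell meets at most $\delta^{-2}$ blocks. A subword of a block or of the remainder, with its last letter removed, is empty or has $b_{r+1}\ge\delta$. Apply $\mathsf P(r+1)$ with accuracy $\lambda^3\delta^2$. For some $k_2$, this shows:

$(*)$ Every subword of a cell is within $\lambda^3$ of a word of length at most $\lambda^{-k_2}$.

Set $k=k_2+2$. Now take $\beta$ and $\theta=\lambda^\beta$ from Proposition 1. If there are fewer than two joints, $(*)$ finishes the proof.

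By (F2), the idempotent at joint $j$ factors as $e_j=E_j\Gamma_j$. Here $E_j$ is a trace-preserving encoder of an algebra $A_j$ of dimension $r$, and $\Gamma_jE_j=\mathrm{id}$. The channel $\Gamma_j$ is exact on the code spanned by $E_j$. Let $w_{ij}$ be the subword between joints $i<j$, and put $\Psi_{ij}=\Gamma_jw_{ij}E_i$. By (A9),
$$w_{ij}=E_j\Psi_{ij}\Gamma_i+O(\lambda^3),\qquad\Psi_{il}=\Psi_{jl}\Psi_{ij}+O(\lambda^3).$$

*Step 2: find loops.* Starting at the first joint $i$, find the first $j>i$ with $v_r(\Psi_{ij})<1-\lambda$. Call the joints $i,\dots,j-1$ a *stretch*, and restart at $j$. If there is no such $j$, the remaining joints form the last stretch.

After $M\le\lambda^{-3/2}$ restarts, insert the idempotents at the starting joints. This changes $w$ by less than $\lambda/2$. Lemma 1(i) then gives $(\lambda/2)^r\le(1-\lambda)^M$. So there are $O(\ell/\lambda)$ stretches.

Within a stretch, Lemma 1(iii) identifies all the algebras so that $\Psi_{jl}=\mathrm{id}+O(\lambda)$. Call $w_{jl}$ a *loop* if the codes at $j$ and $l$ are equivalent representations. A unitary $U$ carrying one to the other then satisfies $\Gamma_l\mathrm{Ad}_UE_j=\mathrm{id}$.

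There are only $O(1)$ equivalence classes of codes. In any range of joints within a stretch, jump from the current joint to the last one with an equivalent code, cross one cell, and repeat. This splits the range into $O(1)$ cells and loops, with no two loops adjacent. It follows that:

$(**)$ Every $w_{ij}$ within a stretch is within $O(\lambda)$ of a word of length $O(\lambda^{-k_2})$. This remains true after one letter is changed.

Indeed, keep the first and last cells, split the range between them, replace its loops by unitaries, and use $(*)$. If a letter is changed, treat its cell by $(*)$ and the two adjoining ranges as above.

Split all the stretches in this way. Between its first and last joints, $w$ now consists of $M'=O(\ell/\lambda)$ cells and loops. Every loop has a cell on each side. Inserting idempotents at all piece boundaries therefore costs $O(M'\lambda^3)$, even if the loops have been replaced by arbitrary channels.

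After this insertion, $w$ is a product of factors $\Psi_{jl}$ between two fixed outer channels. Replacing a loop by a channel $u$ changes its factor to $\Gamma_luE_j$.

As before, the original factors satisfy $\prod v_r\ge(\lambda/2)^r$, so $\sum(1-v_r)\lesssim\ell$. Divide them into $O(\ell/\theta)$ consecutive groups, each of which is a single cell or has $\sum(1-v_r)\le\theta$. Leave the groups that consist of a single cell unchanged.

*Step 3: keep boundedly many loops per group.* In any other group, use Lemma 1(iii) to identify successive algebras so that all factors $\Psi_p$ are balanced. Across a loop, this changes the earlier identification only by an inner automorphism, so its two codes remain equivalent. We have $\sum_p\eta(\Psi_p)\lesssim\theta$, and the product of the group is
$$\mathrm{id}+\sum_p(\Psi_p-\mathrm{id})+O(\theta^2).\tag{A10}$$

For a loop $w_{jl}$ with factor $\Psi_p$, choose $U$ as above and put $\hat w=\mathrm{Ad}_U^{-1}w_{jl}$ and $\hat E=\mathrm{Ad}_U^{-1}E_l$. Then
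$$\Gamma_j\hat E=\mathrm{id},\qquad\hat w=\hat E\Psi_p\Gamma_j+O(\lambda^3).$$
Proposition 1 applies if $\eta(\Psi_p)\ge\lambda^2$. The other loops contribute only $O(M'\lambda^2)=O(\theta^2)$ to (A10). By Carathéodory's theorem for cones,
$$\sum_{\text{loops }p}(\Psi_p-\mathrm{id})=\sum_ac_a(\Xi_a-\mathrm{id})+O(\theta^2),$$
with at most $r^2$ terms, each coming from some loop of the group.

Applying $\eta$ gives $\sum_ac_a\|\Xi_a-\mathrm{id}\|\lesssim\theta$, and hence $c_a\lesssim\theta\lambda^{-1/2}$. Since $\|\Xi_a-\mathrm{id}\|\lesssim\theta^2$, we may round each $c_a$ down to an integer at cost $O(\theta^2)$.

Write $\Xi_a=\alpha_a^{-1}\Gamma_jw_a\hat E$, using the data of its own loop. A unitary $U_a$ implements the inner automorphism $\alpha_a^{-1}$ on the code. Since $\hat w=\hat E\Gamma_j+O(\lambda)$, the word $u_a=\mathrm{Ad}_{U_a}\hat w\,w_a$ satisfies
$$u_a\hat E=\hat E\,\Xi_a+O(\lambda).$$

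Replace each selected loop by $u=\mathrm{Ad}_U\big(\prod_au_a^{c_a}\big)\hat w$, where $a$ runs over its own terms. Shorten every occurrence of $\hat w$ and $w_a$ by $(**)$. The new factor is
$$\Gamma_luE_j=\prod_a\Xi_a^{c_a}+O(\lambda^{1/2}).$$
Replace every other loop by its unitary $\mathrm{Ad}_U$, whose factor is exactly $\mathrm{id}$. Expanding to first order shows that the new product of the group agrees with (A10) up to $O(\theta^2)$.

Finally, shorten the remaining cells by $(*)$. The total error is $O(\theta\ell+M'\lambda^3)\le\lambda^{\beta/2}$. The total length is $O\big((M'+\ell\lambda^{-1/2})\lambda^{-k_2}\big)\le\lambda^{-k}$. ∎

*Completion of the proof.* We deduce $\mathsf P(r)$ from $\mathsf P(r+1)$. It suffices to consider small $\epsilon$. Let $w$ have length $L$ and $b_r(w)\ge\epsilon$. Put $\lambda_0=L^{-1/(2k)}$ and $\lambda_{i+1}=\sqrt{\lambda_i}$. Apply Proposition 2 successively, for as long as $\lambda_i^{\beta/2}\le\epsilon/4$.

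Each error bound is the square of the next, so their sum is at most $\epsilon/2$. In particular, $b_r\ge\epsilon/2\ge\lambda_i$ at every application. The final length is at most $(4/\epsilon)^{4k/\beta}$. This proves $\mathsf P(r)$, and downward induction gives $\mathsf P(1)$.

All exponents depend only on $d$ and $\nu$, hence only on $d$ when $S$ is finite. The only constants that were not obtained by explicit estimates come from compactness in Lemma 1(iii), from (F3), and from Lemma 4. Quantifier elimination computes a uniform $\nu$. If $S$ has algebraic entries, each of these three statements, with integer exponents and rational constants substituted, is a decidable sentence over the real numbers [15]. Valid constants exist, so a search finds them. Thus $C$ and $\gamma$ are computable. ∎

## B. Proof for Corollary 1

Compute $L=\lceil C\epsilon^{-\gamma}\rceil$ from Theorem 1. Choose an $(\epsilon/L)$-net of letters, and a grid of mesh $\epsilon/L$ in the space of linear maps on $M_d$. The net and the part of the grid that meets the channels both have size $(L/\epsilon)^{O(d^4)}$ for fixed $S$.

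Start with the identity. In each of $L$ rounds, extend every retained word by every letter in the net, and retain one word per occupied grid cell. Channels are contractions. By induction, every word of length $t$ is therefore within $O(t\epsilon/L)$ of a word retained in round $t$. Arithmetic with $O(\log(L/\epsilon))$ bits of precision suffices.

Shorter words can be padded with identities. By Theorem 1, the retained word closest to $\Phi$ has error between $\Delta_S(\Phi)$ and $\Delta_S(\Phi)+O(\epsilon)$. Rescaling $\epsilon$ completes the proof. ∎

## C. Proof for Theorem 2

Call the restriction of $N\,\mathrm{Ad}_U$ to the qubit a *step*. Write $\langle2|UP=\sqrt p\,\langle v|$. By the polar decomposition of $PUP$, a step equals
$$\rho\mapsto K\rho K+p\langle v|\rho|v\rangle\tau',\qquad K=(1-p|v\rangle\langle v|)^{1/2},$$
followed by a qubit unitary. Here $\tau'$ is unitarily equivalent to $\tau$. Let $n$ and $t$ be the Bloch vectors of $v$ and $\tau'$, so that $|n|=1$ and $|t|=1/3$. Up to a rotation, the linear part of the Bloch map is
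$$T=\sqrt{1-p}\,(1-nn^{\mathsf T})+(1-p/2)\,nn^{\mathsf T}+(p/2)\,tn^{\mathsf T}.$$
With $x=t\cdot n\in[-1/3,1/3]$, we have
$$0\le\det T=(1-p)(1-p/2+px/2)\le1-p.$$

For a matrix with positive determinant, define
$$f(T)=\log s_{\min}(T)-\tfrac25\log\det T,$$
where $s_{\min}$ is the least singular value. This function is invariant under rotations, and $f(TT')\ge f(T)+f(T')$.

The symmetric part of $tn^{\mathsf T}$ has least eigenvalue $(x-1/3)/2$. Hence, uniformly in $x$,
$$f(T)=\frac{1+3x}{60}\,p+O(p^2).$$
At $x=-1/3$,
$$f(T)=\tfrac35\log(1-2p/3)-\tfrac25\log(1-p)=p^2/15+O(p^3).$$
Near $p=0$ and $x=-1/3$, the least eigenvalue of the analytic matrix $(T^{\mathsf T}T-1)/p$ is simple. The remainder in the first expansion, divided by $p^2$, is therefore continuous and positive there. Away from $x=-1/3$, the linear term dominates. So there are $c,p_0>0$, with $p_0<1$, such that every step with $p\le p_0$ satisfies
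$$f(T)\ge cp^2.\tag{C1}$$

Fix $s>0$ with $e^{-5s/3}>1-p_0$. Let $U_j$ rotate $|1\rangle$ towards $|2\rangle$ with transition probability $s/j$, and define
$$\Phi=\lim_{j\to\infty}(N\,\mathrm{Ad}_{U_j})^jN.$$
The limit exists because each step is $\mathrm{id}+(s/j)\mathcal L+O(j^{-2})$ for a fixed qubit generator $\mathcal L$. Thus $\Phi$ is compilable. Its restriction to the qubit has Bloch matrix
$$T_*=\mathrm{diag}(e^{-s/2},e^{-s/2},e^{-2s/3}),\qquad f(T_*)=0.$$

Suppose a word $w$ of length $L$ is within $\epsilon$ of $\Phi$. The restriction of $Nw$ to the qubit is a product of at most $L+1$ steps, with strengths $p_j$. Its Bloch matrix is $T_*+O(\epsilon)$.

For small $\epsilon$, its determinant exceeds $1-p_0$, so every $p_j\le p_0$. Each step then has $-\log\det T\lesssim p_j$, which gives $\sum_jp_j\gtrsim s$. By (C1), superadditivity and Cauchy–Schwarz,
$$\frac{s^2}{L+1}\lesssim\sum_jp_j^2\lesssim f\big(T_*+O(\epsilon)\big)\lesssim\epsilon.$$
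Therefore $L=\Omega(1/\epsilon)$. ∎
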